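\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\Bb}{\mathcal{B}_b}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\prob}{\rightarrow_{\PP}}
\newcommand{\weak}{\Rightarrow}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{\mathcal{O}_{\PP}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\he}{\widehat{\eta}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Central Limit Theorem for\\[3pt]
Adaptive Sequential Monte Carlo Methods}}

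\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Adaptive Sequential Monte Carlo (SMC) methods tune their weights and Markov kernels
using the particles they have already produced. The central limit theorem (CLT) for
these methods is due to Beskos, Jasra, Kantas and Thi\'ery \cite{bjkt}. We give a short
proof of it, with the same covariance and under weaker assumptions. At each time step,
a quantile coupling replaces the sampling error of the new particles by a sum of i.i.d.\
variables that is independent of the past. The only limit theorem required is then the
classical CLT: the proof needs no preliminary law of large numbers, no conditional
characteristic functions and no martingale limit theory. The same coupling gives the CLT
for adaptive tempering. It also shows that, outside one boundary case, the estimator
returned at the random termination time of the tempering algorithm has the asymptotic
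variance of the `perfect' algorithm, which knows the limiting temperatures and kernels.
\end{abstract}

\section{Introduction}

SMC methods approximate a sequence of probability distributions $\{\eta_n\}_{n\ge0}$ by
repeatedly weighting, resampling and moving $N$ particles. In many implementations the
current particles also decide how the next step is carried out, for instance by supplying
the scale of a proposal or the next temperature in an annealing scheme
\cite{chopin,jasra,schafer}. The resulting parameters fluctuate at the same rate
$N^{-1/2}$ as the estimators, so the non-adaptive theory \cite{chopin1,delmoral} does not
apply directly.

The CLT for such algorithms was established in \cite{bjkt}. That proof uses the technique
of \cite{chopin1} and consists of two inductions. The first gives a weak law of large
numbers (WLLN) for test functions with a random argument. The second expands a conditional
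characteristic function, identifies the limit of a conditional variance and linearises the
adaptation. A different proof, for the case where adaptation leaves the asymptotic variance
unchanged, appears in \cite{du}. It first establishes a strong law of large numbers and then
checks the conditions of a CLT for martingale arrays \cite{mcleish}. The fluctuation theory
of general mean field models in \cite{rio} is also related, but it assumes a second-order
bound on the remainder of the linearisation, which is not assumed in \cite{bjkt}.
In this article we show that the CLT for i.i.d.\ variables is enough.

\subsection{Results and Structure}

The proof rests on the following observation. To find the law of the estimator of
$\eta_n(\phi)$ we do not need the particles $x_n^i$, but only the real numbers
$\phi(x_n^i)$. These can be generated by applying a random quantile function to fresh
uniform variables. Applying the limiting quantile function to the same uniforms gives an
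i.i.d.\ sample that is independent of the past, and a one-line variance bound shows that
the two samples have the same fluctuations (Lemma \ref{lem:coupling}). The convergence
that this bound requires is a by-product of the linearisation, so a single induction
suffices. The complete proof of the CLT consists of Lemma \ref{lem:coupling} and the
computation \eqref{eq:drift}.

From \cite{bjkt} we retain the induction on time, the splitting of the error into a
conditional mean and a sampling error, and the linearisation that defines the asymptotic
variance. Comparing normalised sums through a quantile coupling is an idea of Mallows
\cite{mallows}, which Bickel and Freedman \cite{bf} used to prove the consistency of the
bootstrap. Lemma \ref{lem:coupling} adapts their argument to one step of an SMC algorithm
and is proved in full. Quantile couplings have also served to construct coupled particle
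filters \cite{ballesio}; we are not aware of their earlier use for proving the CLT of an
SMC method.

Section \ref{sec:algo} describes the algorithm. Section \ref{sec:main} proves the CLTs for
adaptation via summary statistics \cite[Theorems 4.2 and 4.3]{bjkt} and compares the
variances with those of the perfect algorithm. Section \ref{sec:temp} applies the same lemma
to adaptive tempering \cite[Theorem 5.2]{bjkt} and treats the random termination time, which
was left open there. Section \ref{sec:summ} concludes. Results of \cite{bjkt} are numbered
as in its arXiv version, and none of them is used in our proofs. Two of its statements need
a qualification, as explained in Remarks \ref{rem:stab} and \ref{rem:temp}.

\section{Algorithm and Notations}\label{sec:algo}

\subsection{Notations and definitions}

The state spaces $(E_n,\mathscr{E}_n)_{n\ge0}$ are arbitrary measurable spaces, and
$\Bb(E_n)$ is the space of bounded measurable real functions on $E_n$, with supremum norm
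$\|\cdot\|_\infty$. For a measure $\mu$ and a kernel $K$ we write $\mu(f)=\int f\,d\mu$,
$Kf(x)=\int K(x,dy)f(y)$ and $(\mu K)(f)=\mu(Kf)$. Measures and operators act on
vector-valued functions coordinate by coordinate. The covariance matrix of $\phi$ under a
probability measure $\mu$ is $\Sigma_\mu(\phi)$. Limits are taken as $N\to\infty$, in
probability ($\prob$) or in distribution ($\weak$), and $\oP$, $\OP$ have their usual
meaning. Gaussian laws may be degenerate.

\subsection{SMC Algorithm}

For each $n\ge1$ we are given a summary statistic $\xi_n:E_{n-1}\to\bbR^d$, strictly
positive weight functions $G_{n-1,\xi}$ on $E_{n-1}$ and Markov kernels $M_{n,\xi}$ from
$E_{n-1}$ to $E_n$. The last two are indexed by $\xi\in\bbR^d$ and are jointly measurable
in $(x,\xi)$. Put $Q_{n,\xi}(x,dy)=G_{n-1,\xi}(x)\,M_{n,\xi}(x,dy)$. Starting from a
probability measure $\gamma_0=\eta_0$, the targets are defined by
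\begin{equation*}
\bar\xi_n=\eta_{n-1}(\xi_n)\ ;\qquad Q_n=Q_{n,\bar\xi_n}\ ;\qquad
\gamma_n=\gamma_{n-1}Q_n\ ;\qquad \eta_n=\gamma_n/\gamma_n(1)\ ,
\end{equation*}
and we write $G_{n-1}=Q_n1$.

The \emph{practical} algorithm generates particles $\{x_n^i\}_{i=1}^N$ with empirical measure
$\eta_n^N=\frac1N\sum_{i}\delta_{x_n^i}$. Let $\FF_n^N$ be the $\sigma$-field generated by the
particles up to time $n$, and let $\E_{n-1}$ denote expectation given $\FF_{n-1}^N$. At time
$0$ the particles are i.i.d.\ with law $\eta_0$, and $\gamma_0^N=\eta_0^N$. At time $n\ge1$
one sets $Q_{n,N}=Q_{n,\eta_{n-1}^N(\xi_n)}$ and, conditionally on $\FF_{n-1}^N$,
\begin{equation}\label{eq:algo}
\hg_n^N=\gamma_{n-1}^NQ_{n,N}\ ;\qquad
x_n^1,\dots,x_n^N\ \stackrel{iid}{\sim}\ \he_n^N:=\hg_n^N/\hg_n^N(1)\ ;\qquad
\gamma_n^N=\hg_n^N(1)\,\eta_n^N\ .
\end{equation}
Sampling from $\he_n^N$ amounts to multinomial resampling followed by a Markov move, and
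$\gamma_n^N(1)$ is the usual product of average weights. The \emph{perfect} algorithm is
\eqref{eq:algo} with $Q_n$ in place of $Q_{n,N}$.

We study the signed measure $W_n^N=\sqrt N\,[\gamma_n^N-\gamma_n]$. Since
$\gamma_n(f-\eta_n(f))=0$, it determines the normalised error through
\begin{equation}\label{eq:ratio}
\sqrt N\,[\eta_n^N-\eta_n](f)=W_n^N\big(f-\eta_n(f)\big)\,/\,\gamma_n^N(1)\ .
\end{equation}

\section{Asymptotic Results for Adaptation via Summary Statistics}\label{sec:main}

\subsection{Assumptions}\label{sec:assump}

Let $\Dom(\xi_n)\subset\bbR^d$ be a convex set containing the range of $\xi_n$. It then
contains the means $\bar\xi_n$ and $\eta_{n-1}^N(\xi_n)$. We require differentiability at
the single point $\bar\xi_n$.
\begin{itemize}
\item[(\textbf{H1})] For every $n\ge1$ the statistic $\xi_n$ is bounded. For every
$f\in\Bb(E_n)$ the function $Q_nf$ is bounded, and there exists
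$\partial Q_nf\in\Bb(E_{n-1})^d$ such that, as $\xi\to\bar\xi_n$ in $\Dom(\xi_n)$,
\begin{equation}\label{eq:diff}
\big\|Q_{n,\xi}f-Q_nf-\partial Q_nf\cdot(\xi-\bar\xi_n)\big\|_\infty
=o\big(|\xi-\bar\xi_n|\big)\ .
\end{equation}
\end{itemize}
Assumptions (A1--2) of \cite{bjkt} imply (H1). They include the boundedness of $\xi_n$ and
$Q_nf$, and they ask that $\partial_\xi Q_{n,\xi}f(x)$ exist on $E_{n-1}\times\Dom(\xi_n)$,
be bounded, and be continuous at $\bar\xi_n$ uniformly in $x$. The mean value theorem on
the segment from $\bar\xi_n$ to $\xi$ then gives \eqref{eq:diff}. Condition (H1) is close to
Assumption 2 of \cite{du}, without the restriction $\eta_{n-1}(\partial Q_nf)=0$ imposed there.

The asymptotic variance involves the operators $\LL_n:\Bb(E_n)\to\Bb(E_{n-1})$ given by
\begin{equation}\label{eq:L}
\LL_nf=Q_nf+\eta_{n-1}(\partial Q_nf)\cdot(\xi_n-\bar\xi_n)\ .
\end{equation}
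At a point $x$, the last term is the one-sided derivative of $\xi\mapsto\eta_{n-1}(Q_{n,\xi}f)$
at $\bar\xi_n$ in the direction $\xi_n(x)-\bar\xi_n$. In particular $\LL_n$ is linear. We set
$\LL_{p,n}=\LL_{p+1}\cdots\LL_n$ and $Q_{p,n}=Q_{p+1}\cdots Q_n$, both being the identity
when $p=n$.

\subsection{A Coupling Lemma}

The next lemma says that sampling adds an independent Gaussian term to whatever error is
already present. It does not use (H1), and it holds for any $\FF_{n-1}^N$-measurable choice
of $Q_{n,N}$ in \eqref{eq:algo}.

\begin{lem}\label{lem:coupling}
Let $n\ge1$ and suppose that $\hg_n^N(f)\prob\gamma_n(f)$ for every $f\in\Bb(E_n)$. If $T_N$
is $\FF_{n-1}^N$-measurable and $T_N\weak\Normal(0,s^2)$, then for every $\phi\in\Bb(E_n)$
\begin{equation}\label{eq:step}
T_N+\sqrt N\,[\gamma_n^N-\hg_n^N](\phi)\ \weak\
\Normal\big(0,\ s^2+\gamma_n(1)^2\,\Sigma_{\eta_n}(\phi)\big)\ .
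\end{equation}
\end{lem}

\begin{proof}
Adding a constant to $\phi$ changes neither side, so assume $0\le\phi\le c$. The distribution
functions $F_N(t)=\he_n^N(\phi\le t)$ and $F(t)=\eta_n(\phi\le t)$ satisfy $F_N(t)\prob F(t)$
for every $t$. Take i.i.d.\ uniform variables $U_1,\dots,U_N$ on $(0,1)$, independent of
$\FF_{n-1}^N$, and form the quantiles
\begin{equation*}
Y_i=\int_0^c\ind\{F_N(t)<U_i\}\,dt\ ;\qquad Z_i=\int_0^c\ind\{F(t)<U_i\}\,dt\ .
\end{equation*}
We have $Y_i\le t$ if and only if $U_i\le F_N(t)$. Hence, given $\FF_{n-1}^N$, the vector
$(Y_i)_i$ has the same law as $(\phi(x_n^i))_i$. Likewise the $Z_i$ are i.i.d.\ with
distribution function $F$, and they are independent of $\FF_{n-1}^N$. The left side of
\eqref{eq:step} therefore has the law of $T_N+\hg_n^N(1)\,(S_N+R_N)$, where
\begin{equation*}
S_N=\frac1{\sqrt N}\sum_{i=1}^N\big(Z_i-\eta_n(\phi)\big)\ ;\qquad
R_N=\frac1{\sqrt N}\sum_{i=1}^N\big(Y_i-Z_i-\E_{n-1}[Y_i-Z_i]\big)\ .
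\end{equation*}
The classical CLT gives $S_N\weak\Normal(0,\Sigma_{\eta_n}(\phi))$. The terms of $R_N$ are
conditionally i.i.d.\ and centred, so by bounded convergence
\begin{equation*}
\E[R_N^2]\ \le\ \E\big[(Y_1-Z_1)^2\big]\ \le\ c\,\E|Y_1-Z_1|\ \le\
c\int_0^c\E\,|F_N(t)-F(t)|\,dt\ \to\ 0\ .
\end{equation*}
We are left with $T_N+\gamma_n(1)\,S_N+\oP(1)$, in which $T_N$ and $S_N$ are independent.
\end{proof}

\subsection{Central Limit Theorems}

\begin{theorem}[CLT]\label{thm:clt}
Under (H1), for all $n\ge0$, $r\ge1$ and $\phi\in\Bb(E_n)^r$,
\begin{equation*}
\sqrt N\,[\gamma_n^N-\gamma_n](\phi)\weak\Normal\big(0,\Gamma_n(\phi)\big)\ ,\qquad
\Gamma_n(\phi):=\sum_{p=0}^n\gamma_p(1)^2\,\Sigma_{\eta_p}(\LL_{p,n}\phi)\ .
\end{equation*}
\end{theorem}

\begin{proof}
By linearity and the Cram\'er--Wold device we may take $r=1$. For $n=0$ this is the classical
CLT. Suppose that the result holds at time $n-1$ for all test functions. Then $W_{n-1}^N(g)=\OP(1)$
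for every $g\in\Bb(E_{n-1})$, and \eqref{eq:ratio} gives
$[\eta_{n-1}^N-\eta_{n-1}](g)=\OP(N^{-1/2})$. In particular, at $\xi=\eta_{n-1}^N(\xi_n)$ the
remainder in \eqref{eq:diff} is $\oP(N^{-1/2})$. Integrate that expansion against
$\gamma_{n-1}^N$, whose mass is $\OP(1)$, and use \eqref{eq:ratio} again. For every
$f\in\Bb(E_n)$ we get
\begin{equation}\label{eq:drift}
\begin{aligned}
\sqrt N\,[\hg_n^N-\gamma_n](f)
&=W_{n-1}^N(Q_nf)+\eta_{n-1}^N(\partial Q_nf)\cdot W_{n-1}^N(\xi_n-\bar\xi_n)+\oP(1)\\
&=W_{n-1}^N(\LL_nf)+\oP(1)\ \weak\ \Normal\big(0,\Gamma_{n-1}(\LL_nf)\big)\ .
\end{aligned}
\end{equation}
This implies $\hg_n^N(f)\prob\gamma_n(f)$ for every $f$, so Lemma \ref{lem:coupling} applies with
$T_N=\sqrt N\,[\hg_n^N-\gamma_n](\phi)$. It shows that $W_n^N(\phi)$ has a centred Gaussian limit
with variance $\Gamma_{n-1}(\LL_n\phi)+\gamma_n(1)^2\,\Sigma_{\eta_n}(\phi)=\Gamma_n(\phi)$.
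\end{proof}

The choice $\phi\equiv1$ gives the CLT for the normalising constant. For the normalised
measures we obtain the following.

\begin{cor}\label{cor:clt}
Under (H1), for all $n\ge0$, $r\ge1$ and $\phi\in\Bb(E_n)^r$,
\begin{equation*}
\sqrt N\,[\eta_n^N-\eta_n](\phi)\weak\Normal\big(0,\Sigma_n(\phi)\big)\ ,\qquad
\Sigma_n(\phi):=\Gamma_n\big(\phi-\eta_n(\phi)\big)/\gamma_n(1)^2\ .
\end{equation*}
For $n\ge1$ one has
$\Sigma_n(\phi)=\Sigma_{\eta_n}(\phi)+
\Sigma_{n-1}\big(\LL_n(\phi-\eta_n(\phi))\big)/\eta_{n-1}(G_{n-1})^2$.
\end{cor}

\begin{proof}
The limit follows from \eqref{eq:ratio}, Theorem \ref{thm:clt} and Slutsky's Lemma. The recursion
is the one for $\Gamma_n$ divided by $\gamma_n(1)^2=\gamma_{n-1}(1)^2\,\eta_{n-1}(G_{n-1})^2$.
Here we use that $\LL_n$ maps centred functions to centred functions, because
$\gamma_{n-1}(\LL_nf)=\gamma_n(f)$.
\end{proof}

\begin{rem}
The WLLN is now a consequence of the CLT. It also holds, as in \cite{bjkt}, when
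\eqref{eq:diff} is weakened to $\|Q_{n,\xi}f-Q_nf\|_\infty\to0$. Indeed, consistency at time
$n-1$ then gives $\hg_n^N(f)=\gamma_{n-1}^N(Q_nf)+\oP(1)\prob\gamma_n(f)$, while
$[\eta_n^N-\he_n^N](f)$ has second moment at most $\|f\|_\infty^2/N$.
\end{rem}

\subsection{Stability}

Theorem \ref{thm:clt}, applied to kernels that do not depend on $\xi$, shows that the perfect
algorithm has asymptotic covariance
\begin{equation}\label{eq:perfect}
\Gamma_n^\circ(\phi)=\sum_{p=0}^n\gamma_p(1)^2\,\Sigma_{\eta_p}(Q_{p,n}\phi)\ .
\end{equation}

\begin{theorem}[Stability]\label{thm:stab}
Assume (H1), and that $\eta_{n-1}Q_{n,\xi}=\eta_{n-1}(G_{n-1,\xi})\,\eta_n$ for all $n\ge1$ and
$\xi\in\Dom(\xi_n)$. Then $\eta_n^N(\phi)$ has the same asymptotic covariance under the practical
and the perfect algorithms. If moreover each map $\xi\mapsto\eta_{n-1}(G_{n-1,\xi})$ is constant
on $\Dom(\xi_n)$, then the same is true of $\gamma_n^N(\phi)$.
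\end{theorem}

\begin{proof}
By the observation following \eqref{eq:L}, we have $\LL_nf=Q_nf$ whenever
$\eta_{n-1}(Q_{n,\xi}f)=\eta_{n-1}(G_{n-1,\xi})\,\eta_n(f)$ does not depend on $\xi$. This is
the case if $\eta_n(f)=0$, and then $\eta_{n-1}(Q_nf)=0$ as well. Hence $\LL_{p,n}=Q_{p,n}$ on
centred functions, which is the first claim. Under the additional condition it is the case for
every $f$, so $\Gamma_n=\Gamma_n^\circ$.
\end{proof}

\begin{rem}\label{rem:stab}
The additional condition is automatic when only the Markov kernels are adapted. It is used in the
proof of \cite[Theorem 4.4]{bjkt}, although not stated there, and it cannot be dropped. Take
$E_n=\{0,1\}$, $\eta_0$ uniform, $\xi_n(x)=x$, $M_{n,\xi}=\mathrm{Id}$ and
$G_{n,\xi}\equiv2+\sin\xi$. Then $\Gamma_1(1)=\frac14\cos^2(\frac12)$, whereas
$\Gamma_1^\circ(1)=0$.
\end{rem}

\section{Adaptive Tempering}\label{sec:temp}

We now let the particles choose the sequence of targets as well. Lemma \ref{lem:coupling} applies
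unchanged, so only the analogue of \eqref{eq:drift} has to be computed.

\subsection{Algorithmic Set-Up}

Let $E_n=E$ for all $n$. Fix $V\in\Bb(E)$, inverse temperatures $\beta_0<\beta_*$ and a threshold
$\alpha\in(0,1)$. Put $\nu_b(dx)=e^{-bV(x)}\,m(dx)$, where the finite measure $m$ is scaled so
that $\eta_0=\nu_{\beta_0}$ is a probability measure. For $\theta=(b,b',\xi)$ in the convex set
$\Theta_n=\{\beta_0\le b\le b'\le\beta_*\}\times\Dom(\xi_n)$, let
\begin{equation*}
Q_{n,\theta}(x,dy)=e^{-(b'-b)V(x)}\,M_{n,\xi,b'}(x,dy)\ ,
\end{equation*}
where the Markov kernel $M_{n,\xi,b'}$ preserves $\nu_{b'}$. Thus
\begin{equation}\label{eq:transport}
\nu_b\,Q_{n,\theta}=\nu_{b'}\qquad\text{for every }\theta\in\Theta_n\ .
\end{equation}
For a probability measure $\mu$, the logarithm of the effective sample size of a temperature
increment $\lambda\ge0$ is $\ell_\mu(\lambda)=2\log\mu(e^{-\lambda V})-\log\mu(e^{-2\lambda V})$.
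Starting from $\beta_0^N=\beta_0$, and with $\inf\varnothing=\beta_*$, the algorithm selects
\begin{equation}\label{eq:beta}
\beta_n^N=\inf\big\{b\in(\beta_{n-1}^N,\beta_*]\ :\
\ell_{\eta_{n-1}^N}(b-\beta_{n-1}^N)=\log\alpha\big\}\ .
\end{equation}
It then performs \eqref{eq:algo} with $Q_{n,N}=Q_{n,\theta_n^N}$, where
$\theta_n^N=(\beta_{n-1}^N,\beta_n^N,\eta_{n-1}^N(\xi_n))$ is $\FF_{n-1}^N$-measurable. Removing
the superscripts $N$ defines $\beta_n$, $\theta_n$ and $Q_n=Q_{n,\theta_n}$, and
\eqref{eq:transport} gives $\gamma_n=\nu_{\beta_n}$.

Write $\ell_\mu(\lambda)=2K(\lambda)-K(2\lambda)$ with $K(\lambda)=\log\mu(e^{-\lambda V})$. Since
$-K'$ and $K''$ are the mean and variance of $V$ under an exponential tilting of $\mu$, we have
\begin{equation}\label{eq:ell}
\ell_\mu(0)=0\ ;\qquad|\ell_\mu'|\le4\|V\|_\infty\ ;\qquad|\ell_\mu''|\le4\|V\|_\infty^2\ ,
\end{equation}
and either $\ell_\mu\equiv0$ or $\ell_\mu'<0$ on $(0,\infty)$.

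Call step $n\ge1$ \emph{full} if $\ell_{\eta_{n-1}}(\beta_n-\beta_{n-1})=\log\alpha$. Otherwise
this value exceeds $\log\alpha$ and $\beta_n=\beta_*$. By \eqref{eq:ell} the lengths of full steps
are bounded away from zero, so $n_*=\min\{n:\beta_n=\beta_*\}$ is finite. All steps before $n_*$
are full and no step after $n_*$ is. Step $n_*$ is full only in the boundary case where the
threshold is reached exactly at $\beta_*$. For a full step we define the $\eta_{n-1}$-centred
function
\begin{equation*}
h_n=\frac{1}{\ell'_{\eta_{n-1}}(\beta_n-\beta_{n-1})}
\Big\{\frac{G_{n-1}^2}{\eta_{n-1}(G_{n-1}^2)}-\frac{2\,G_{n-1}}{\eta_{n-1}(G_{n-1})}+1\Big\}\ ,
\qquad G_{n-1}=e^{-(\beta_n-\beta_{n-1})V}\ .
\end{equation*}

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{H2})] For every $n\ge1$ the statistic $\xi_n$ is bounded. For every $f\in\Bb(E)$
there exists $\partial Q_nf\in\Bb(E)^{d+2}$ such that, as $\theta\to\theta_n$ in $\Theta_n$,
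\begin{equation*}
\big\|Q_{n,\theta}f-Q_nf-\partial Q_nf\cdot(\theta-\theta_n)\big\|_\infty
=o\big(|\theta-\theta_n|\big)\ .
\end{equation*}
\end{itemize}
This follows from (A3--4) of \cite{bjkt} by the mean value theorem, as in Section \ref{sec:assump}.

\subsection{Central Limit Theorem}

We first linearise the equation \eqref{eq:beta}.

\begin{lem}\label{lem:beta}
Suppose that $\beta_{n-1}^N\prob\beta_{n-1}$ and that
$[\eta_{n-1}^N-\eta_{n-1}](f)=\OP(N^{-1/2})$ for every $f\in\Bb(E)$. If step $n$ is not full,
then $\PP[\beta_n^N=\beta_*]\to1$. If it is full, then
\begin{equation*}
\beta_n^N=\min\big\{\beta_*\,,\ \beta_n+(\beta_{n-1}^N-\beta_{n-1})+\eta_{n-1}^N(h_n)\big\}
+\oP(N^{-1/2})\ .
\end{equation*}
\end{lem}

\begin{proof}
Write $\ell=\ell_{\eta_{n-1}}$, $\ell_N=\ell_{\eta_{n-1}^N}$ and $\Delta=\beta_n-\beta_{n-1}$. At
each fixed point $\ell_N\prob\ell$ and $\ell_N'\prob\ell'$, since these are continuous functions of
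finitely many empirical averages. If the step is not full, \eqref{eq:ell} gives
$\ell_N(\beta_*-\beta_{n-1}^N)\prob\ell(\Delta)>\log\alpha$. By monotonicity the set in
\eqref{eq:beta} is then empty with probability tending to one.

If the step is full, then $\Delta>0$ and $\ell-\log\alpha$ changes sign at $\Delta$. So, with
probability tending to one, $\ell_N-\log\alpha$ has a unique root $\Delta^N$ and
$\beta_n^N=\min\{\beta_*,\beta_{n-1}^N+\Delta^N\}$. The sign change also gives
$\Delta^N\prob\Delta$. By the bound on $\ell_N''$,
\begin{equation*}
\ell(\Delta)-\ell_N(\Delta)=\ell_N(\Delta^N)-\ell_N(\Delta)
=\big\{\ell'(\Delta)+\oP(1)\big\}\,(\Delta^N-\Delta)\ .
\end{equation*}
Expanding the two logarithms shows that the left side equals
$\ell'(\Delta)\,\eta_{n-1}^N(h_n)+\OP(N^{-1})$. Hence
$\Delta^N=\Delta+\eta_{n-1}^N(h_n)+\oP(N^{-1/2})$.
\end{proof}

The identity \eqref{eq:transport} suggests comparing $\gamma_n^N$ with the target at the
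temperature that was actually selected. We therefore set
\begin{equation*}
B_n^N=\sqrt N\,(\beta_n^N-\beta_n)\ ;\qquad D_n^N=\sqrt N\,[\gamma_n^N-\nu_{\beta_n^N}]\ .
\end{equation*}
Whenever $B_n^N=\OP(1)$, a Taylor expansion of $b\mapsto\nu_b(f)$ relates the two centrings:
\begin{equation}\label{eq:recentre}
W_n^N(f)-D_n^N(f)=\sqrt N\,[\nu_{\beta_n^N}-\gamma_n](f)=-\gamma_n(Vf)\,B_n^N+\oP(1)\ .
\end{equation}
For $1\le n<n_*$ and $\phi\in\Bb(E)^r$, put $g_n=h_n/\gamma_{n-1}(1)$ and
\begin{equation*}
\mathcal{A}_n(\phi)=\begin{pmatrix}1&1&0\\u+v&v&I_r\end{pmatrix}\ ,\qquad
u=\gamma_{n-1}(V\,Q_n\phi)\ ,\quad v=-\gamma_n(V\phi)\ .
\end{equation*}

\begin{theorem}[CLT]\label{thm:temp}
Assume (H2), and let $r\ge1$ and $\phi\in\Bb(E)^r$.
\begin{itemize}
\item[(i)] For every $n\ge0$ we have $B_n^N=\OP(1)$ and
$D_n^N(\phi)\weak\Normal(0,\Gamma_n^\circ(\phi))$, with $\Gamma_n^\circ$ as in \eqref{eq:perfect}.
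\item[(ii)] For $n<n_*$ we have $\big(B_n^N,W_n^N(\phi)\big)\weak\Normal(0,C_n(\phi))$, where
\begin{equation*}
C_n(\phi)=\mathcal{A}_n(\phi)\,C_{n-1}\big((g_n,Q_n\phi)\big)\,\mathcal{A}_n(\phi)^\top
+\gamma_n(1)^2\,\Sigma_{\eta_n}\big((0,\phi)\big)
\end{equation*}
and the first term is absent when $n=0$.
\item[(iii)] If $n\ge n_*$ and step $n$ is not full, then $\PP[B_n^N=0]\to1$ and
$W_n^N(\phi)\weak\Normal(0,\Gamma_n^\circ(\phi))$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) are proved by induction, and for $n=0$ both are the classical CLT.
\begin{itemize}
\item[(i)] We may take $r=1$. If the claim holds at time $n-1$, then \eqref{eq:recentre} and
\eqref{eq:ratio} give the hypotheses of Lemma \ref{lem:beta}. Hence $B_n^N=\OP(1)$ and
$\theta_n^N-\theta_n=\OP(N^{-1/2})$. The signed measure $D_{n-1}^N$ has total variation
$\OP(\sqrt N)$, so \eqref{eq:transport} and (H2) yield, for every $f\in\Bb(E)$,
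\begin{equation}\label{eq:drift2}
\begin{aligned}
\sqrt N\,[\hg_n^N-\nu_{\beta_n^N}](f)=D_{n-1}^N(Q_{n,N}f)
&=D_{n-1}^N(Q_nf)+D_{n-1}^N(\partial Q_nf)\cdot(\theta_n^N-\theta_n)+\oP(1)\\
&=D_{n-1}^N(Q_nf)+\oP(1)\ .
\end{aligned}
\end{equation}
In particular $\hg_n^N(f)\prob\gamma_n(f)$. Lemma \ref{lem:coupling}, with
$T_N=\sqrt N\,[\hg_n^N-\nu_{\beta_n^N}](\phi)$, completes the step.

\item[(ii)] Since $\beta_n<\beta_*$, Lemma \ref{lem:beta} and \eqref{eq:ratio} give the first line
below. The second follows from \eqref{eq:drift2} and from \eqref{eq:recentre} at times $n-1$ and $n$:
\begin{align*}
B_n^N&=B_{n-1}^N+W_{n-1}^N(g_n)+\oP(1)\ ,\\
\sqrt N\,[\hg_n^N-\gamma_n](\phi)&=u\,B_{n-1}^N+v\,B_n^N+W_{n-1}^N(Q_n\phi)+\oP(1)\ .
\end{align*}
The left sides form an $\FF_{n-1}^N$-measurable vector. Up to $\oP(1)$, it is the image under
$\mathcal{A}_n(\phi)$ of $\big(B_{n-1}^N,W_{n-1}^N(g_n),W_{n-1}^N(Q_n\phi)\big)$, which is
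asymptotically Gaussian by the induction hypothesis. For $(a,t)\in\bbR\times\bbR^r$, apply
Lemma \ref{lem:coupling} to the test function $t\cdot\phi$ with
$T_N=a\,B_n^N+\sqrt N\,[\hg_n^N-\gamma_n](t\cdot\phi)$, and conclude by Cram\'er--Wold.

\item[(iii)] By Lemma \ref{lem:beta}, with probability tending to one $\beta_n^N=\beta_*=\beta_n$,
and then $W_n^N=D_n^N$. The claim follows from (i).\qedhere
\end{itemize}
\end{proof}

In practice the algorithm is stopped at the random time $\tau_N=\min\{n:\beta_n^N=\beta_*\}$, which
is finite for the same reason as $n_*$.

\begin{cor}\label{cor:stop}
Assume (H2) and that step $n_*$ is not full. Then $\PP[\tau_N=n_*]\to1$ and, for every
$\phi\in\Bb(E)^r$,
\begin{equation*}
\sqrt N\,[\gamma_{\tau_N}^N-\nu_{\beta_*}](\phi)\weak
\Normal\big(0,\Gamma_{n_*}^\circ(\phi)\big)\ .
\end{equation*}
\end{cor}

\begin{proof}
By part (i) of Theorem \ref{thm:temp}, $\beta_{n_*-1}^N\prob\beta_{n_*-1}<\beta_*$. Both claims now
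follow from part (iii).
\end{proof}

The adaptive choice of temperatures therefore leaves the asymptotic variance of the final estimator
unchanged. The corresponding statement for adaptive multilevel splitting is proved, by other means,
in \cite{cerou}.

\begin{rem}\label{rem:temp}
Part (ii) is the recursion of \cite[Theorem 5.2]{bjkt}, with the two auxiliary test functions used
there combined into $g_n$. Our entry $u+v$ includes a factor $\gamma_{n-1}(1)$ that is present in the
decomposition used in that proof but missing from the displayed matrix. That theorem is stated for
all $n$, but its derivation uses the equation in \eqref{eq:beta}, which need not be satisfied once
$\beta_*$ is reached. For $n\ge n_*$ the limit is given by part (iii) instead.

The only case not covered by (ii) or (iii) is $n=n_*$ with a full last step, and there a joint
Gaussian limit fails in general. For example, let $V$ take three distinct values with equal
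probability under $\eta_0$, and choose $\log\alpha=\ell_{\eta_0}(\beta_*-\beta_0)$. Then $h_1$ is a
non-constant quadratic polynomial in $G_0$, so $\Sigma_{\eta_0}(h_1)>0$. Lemma \ref{lem:beta} gives
$B_1^N\weak\min\{0,\zeta\}$ with $\zeta\sim\Normal(0,\Sigma_{\eta_0}(h_1))$.
\end{rem}

\section{Summary}\label{sec:summ}

Both CLTs for adaptive SMC follow from the classical CLT, a quantile coupling and a first-order
expansion. The coupling does not depend on the adaptation rule, so to treat another rule one only has
to linearise $\hg_n^N$. It does rely on the new particles being conditionally i.i.d., and resampling
schemes other than the multinomial one would call for a further argument. We have also kept the
boundedness of the weights, statistics and test functions; relaxing it is a natural next step.

\end{document}
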